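# A SECOND-MOMENT PROOF OF THE MARTON–SHIELDS THEOREM ON JOINT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Marton and Shields proved that, for a finite-alphabet weak Bernoulli process of entropy $H$, the empirical distribution of the $k(n)$-blocks in a sample of length $n$ is almost surely consistent in variational distance whenever $k(n)\le(\log n)/(H+\varepsilon)$ for a fixed $\varepsilon>0$. This note gives a short proof. The indicator of each block is centered at its conditional probability given the past before a fixed gap. A variance computation handles the centered terms, and the ergodic theorem handles the conditional probabilities. No large deviations bound, reduction to nonoverlapping blocks or splitting set is needed. The same argument covers finite-alphabet functions of stationary irreducible Markov chains, periodic or not.

*Key words and phrases.* Block frequencies, entropy, weak Bernoulli processes, second-moment method.

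## 1. Introduction.

A sample of length $n$ from an ergodic finite-alphabet process contains $n-k+1$ overlapping blocks of length $k$, and their relative frequencies are the natural estimate of the $k$th-order joint distribution. If the entropy is $H$, most of that distribution is carried by about $2^{kH}$ blocks. One may therefore hope that the estimate is accurate once $n$ exceeds this number by an exponential factor.

Marton and Shields (1994) showed that this is so under a mixing assumption. Two of their results are proved again here. Informally, they are as follows.

1. For a weak Bernoulli process, the variational error of the estimate tends to 0 almost surely if $k=k(n)\le(\log n)/(H+\varepsilon)$.
2. The same is true for a function of a stationary irreducible Markov chain.

The first is their principal theorem, and it contains their theorems on i.i.d. and $\psi$-mixing processes. Earlier, Ornstein and Weiss (1990) had obtained consistency in the weaker $\bar d$-distance for the larger class of finitely determined processes.

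The difficulty is that the weak Bernoulli property comes with no rate, while the conclusion is an almost sure one. Marton and Shields prove an exponential bound for independent blocks and transfer it to the process by means of "splitting sets" of nearly independent blocks. Steif found a gap in that step, which was repaired in Marton and Shields (1996). Shields (1996), Section III.2, gives a textbook account along the same lines. We know of no earlier proof by a different route.

The proof below compares the empirical distribution with an average of predictions, each block being predicted from the past that ends $g$ places before it. For every process, prediction errors at distance $k+g$ or more are exactly orthogonal. This supplies a polynomial rate for the fluctuations without any use of mixing. Mixing is needed only to show that the predictions are, on average, close to the true distribution, and for that the ergodic theorem suffices.

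The individual devices are not new. Restricting to typical blocks, keeping the gap fixed, and applying the ergodic theorem to a function that measures the dependence between past and future are all ideas of Marton and Shields. Centering at a delayed conditional expectation is familiar from Gordin (1969) and McLeish (1975), and is used for $\beta$-mixing data by Agarwal and Duchi (2013). Alquier and Doukhan (2026), Lemma 7.1, compare empirical transition frequencies with averaged conditional laws. Summing variances by the Cauchy–Schwarz inequality is the usual way to bound the error of a histogram, and the passage through a polynomial subsequence is the method of Rajchman (1932). The contribution here is the observation that these combine into a complete proof.

Section 2 states the results, Section 3 proves them, and Section 4 compares the proof with the earlier one.

## 2. Definitions and statements of results.

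A *process* is a stationary sequence $\{X_i\colon i\in\mathbb Z\}$ with values in a finite set $A$. Two-sided time is no restriction, since every one-sided stationary sequence has a stationary two-sided extension. We write $X_m^n$ for $(X_m,\dots,X_n)$, $\mu$ for the law of the process and $\mu_k$ for the law of $X_1^k$. Logarithms are to base 2, and the entropy is

$$H=\lim_{k\to\infty}-\frac1k\sum_{a\in A^k}\mu_k(a)\log\mu_k(a).$$

The *variational distance* between probability distributions $p$ and $q$ on a countable set is

$$|p-q|=\sum_a|p(a)-q(a)|=2\sum_a\big(p(a)-q(a)\big)^+. \tag{1}$$

It is at most 2. By the triangle inequality, it does not increase when $p$ and $q$ are replaced by corresponding marginals.

The empirical distribution of the first $N$ blocks of length $k$ is

$$p_{k,N}(a)=\frac1N\sum_{i=0}^{N-1}\mathbf 1\{X_{i+1}^{i+k}=a\},\qquad a\in A^k.$$

The estimate based on the sample $X_1^n$ is thus $\hat\mu_k(\cdot\mid X_1^n)=p_{k,n-k+1}$. Following Marton and Shields, call a nondecreasing sequence $k(n)\le n$ *admissible* if $|\hat\mu_{k(n)}(\cdot\mid X_1^n)-\mu_{k(n)}|\to0$ almost surely.

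Fix any $\varepsilon>0$ and put

$$K(n)=\Big\lfloor\frac{\log n}{H+\varepsilon}\Big\rfloor,\qquad \Delta_n=\max_{1\le k\le K(n)}\big|\hat\mu_k(\cdot\mid X_1^n)-\mu_k\big|.$$

Sample lengths are always taken large enough that $1\le K(n)\le n$. If $\Delta_n\to0$ almost surely, then every nondecreasing sequence of block lengths $k(n)\le(\log n)/(H+\varepsilon)$ is admissible.

For an integer $g\ge0$, let

$$\beta(g)=\sup_{m,k\ge1}\ \sum_{b\in A^m,\ a\in A^k}\Big|P\big(X_{-g-m+1}^{-g}=b,\ X_1^k=a\big)-\mu_m(b)\mu_k(a)\Big|. \tag{2}$$

The process is *weak Bernoulli* [Friedman and Ornstein (1970)] if $\beta(g)\to0$ as $g\to\infty$. Such a process is mixing, hence ergodic. The main result is Theorem 4 of Marton and Shields (1994), stated here uniformly in the block length.

**THEOREM 1.** *For every finite-alphabet weak Bernoulli process and every $\varepsilon>0$, $\Delta_n\to0$ almost surely.*

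An i.i.d. process has $\beta(g)=0$. For a $\psi$-mixing process, the joint probability in (2) is at most $\psi(g)\mu_m(b)\mu_k(a)$ with $\psi(g)\downarrow1$, so (1) gives $\beta(g)\le2(\psi(g)-1)$. Theorem 1 therefore includes their Theorems 2 and 3. The next result includes their Corollary 1.

**THEOREM 2.** *Let $X_i=\phi(Z_i)$, where $\{Z_i\}$ is a stationary irreducible Markov chain on a finite or countable state space and $\phi$ takes finitely many values. Then, for every $\varepsilon>0$, $\Delta_n\to0$ almost surely.*

We use three classical theorems, all of which are also used in the original proof [see Billingsley (1965)].

- *The ergodic theorem.* If $\mu$ is ergodic for the shift $T$ and $f$ is integrable, then $N^{-1}\sum_{i=0}^{N-1}f\circ T^i\to Ef$ almost surely.
- *Martingale convergence.* If $\sigma$-fields $\mathcal G_m$ increase and generate $\mathcal G$, then $P(C\mid\mathcal G_m)\to P(C\mid\mathcal G)$ in $L^1$ for each event $C$.
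- *The Shannon–McMillan theorem.* If $\mu$ is ergodic, then $-k^{-1}\log\mu_k(X_1^k)\to H$ in probability.

By the last of these, the sets of typical blocks $B_k=\{a\in A^k\colon\mu_k(a)\ge2^{-k(H+\varepsilon/2)}\}$ of an ergodic process satisfy

$$\mu_k(B_k^c)\to0,\qquad |B_k|\le2^{k(H+\varepsilon/2)}. \tag{3}$$

## 3. Proofs of results.

Let $\{\mathcal F_i\}$ be an increasing sequence of $\sigma$-fields such that $X_i$ is $\mathcal F_i$-measurable, and fix a gap $g\ge0$. The *averaged prediction* is the random probability distribution

$$q_{k,N}(a)=\frac1N\sum_{i=0}^{N-1}P\big(X_{i+1}^{i+k}=a\mid\mathcal F_{i-g}\big),\qquad a\in A^k.$$

We first show that it is close to the empirical distribution in mean square.

**LEMMA 1.** *For every process, all $k,N\ge1$ and all $a\in A^k$,*

$$E\big(p_{k,N}(a)-q_{k,N}(a)\big)^2\le\frac{2(k+g)}N\,\mu_k(a).$$

PROOF. The difference is the average of $D_0,\dots,D_{N-1}$, where

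$$D_i=\mathbf 1\{X_{i+1}^{i+k}=a\}-P\big(X_{i+1}^{i+k}=a\mid\mathcal F_{i-g}\big).$$

Since $D_i$ is $\mathcal F_{i+k}$-measurable and $E(D_j\mid\mathcal F_{j-g})=0$, we have $ED_iD_j=0$ whenever $j-i\ge k+g$. So at most $2(k+g)N$ ordered pairs $(i,j)$ contribute to $E(\sum_iD_i)^2$. Subtracting a conditional expectation does not increase a second moment, so $ED_i^2\le\mu_k(a)$. By the Cauchy–Schwarz inequality, each pair then contributes at most $\mu_k(a)$. □

The next lemma reduces the estimation problem to a statement about the predictions.

**LEMMA 2.** *For every ergodic process,*

$$\limsup_{n\to\infty}\Delta_n\le\limsup_{N\to\infty}\big|q_{K(N),N}-\mu_{K(N)}\big|\quad\text{a.s.}$$

PROOF. Given $N$, write $K=K(N)$, $p=p_{K,N}$ and $q=q_{K,N}$, and put

$$R_N=\sum_{a\in B_K}|p(a)-q(a)|.$$

The quantity $(\mu_K(a)-p(a))^+$ is at most $(\mu_K(a)-q(a))^++|p(a)-q(a)|$, and it is also at most $\mu_K(a)$. Use the first bound on $B_K$ and the second on its complement. By (1),

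$$|p-\mu_K|\le|q-\mu_K|+2R_N+2\mu_K(B_K^c). \tag{4}$$

By (3), the last term tends to 0, and $|B_K|\le N^\theta$ with $\theta=(H+\varepsilon/2)/(H+\varepsilon)<1$. The Cauchy–Schwarz inequality and Lemma 1 give

$$ER_N^2\le|B_K|\sum_{a\in B_K}E\big(p(a)-q(a)\big)^2\le2(K+g)N^{\theta-1}. \tag{5}$$

Fix an integer $r\ge2/(1-\theta)$. For $N=j^r$ the bound (5) is $O(j^{-2}\log j)$, so $\sum_jR_{j^r}^2$ has finite expectation. Hence $R_N\to0$ almost surely as $N$ runs through the $r$th powers.

Now, given $n$, let $N$ be the least $r$th power with $N\ge n$, so that $n/N\to1$. Let $k\le K(n)$ and $m=n-k+1$. The distribution $p_{k,N}$ is a mixture in which $p_{k,m}$ has weight $m/N$, so $|p_{k,m}-p_{k,N}|\le2(N-m)/N$. Also $k\le K=K(N)$, so $p_{k,N}$ and $\mu_k$ are the marginals of $p_{K,N}$ and $\mu_K$ on the first $k$ coordinates. Therefore

$$\Delta_n\le|p_{K,N}-\mu_K|+\frac{2(N-n+K)}N. \tag{6}$$

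The last term tends to 0, and (4) completes the proof. □

Mixing has played no part so far. It is used now to bound the right side in Lemma 2.

PROOF OF THEOREM 1. Realize the process on $A^{\mathbb Z}$ with shift $T$, take $\mathcal F_i=\sigma(X_j\colon j\le i)$ and fix $g$. Define

$$f_k=\big|P(X_1^k\in\cdot\mid\mathcal F_{-g})-\mu_k\big|,\qquad f=\sup_kf_k.$$

The sum in (2) equals $E\big|P(X_1^k\in\cdot\mid X_{-g-m+1}^{-g})-\mu_k\big|$. Letting $m\to\infty$ gives $Ef_k\le\beta(g)$, by martingale convergence. Passing to marginals shows that $f_k\le f_{k+1}$ almost surely, so $Ef\le\beta(g)$, by monotone convergence.

By stationarity and the triangle inequality, almost surely,

$$|q_{k,N}-\mu_k|\le\frac1N\sum_{i=0}^{N-1}f_k\circ T^i\le\frac1N\sum_{i=0}^{N-1}f\circ T^i\qquad\text{for all }k\text{ and }N. \tag{7}$$

The last average does not depend on $k$, and it converges almost surely to $Ef$ by the ergodic theorem. Lemma 2 now gives $\limsup_n\Delta_n\le\beta(g)$ almost surely. This holds for each of the countably many $g$, and $\beta(g)\to0$. □

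For a Markov chain no gap is needed, and the period plays no role.

PROOF OF THEOREM 2. A stationary irreducible chain is ergodic, and hence so is $\{X_i\}$. Take $\mathcal F_i=\sigma(Z_j\colon j\le i)$ and $g=0$. Let $\pi$ be the law of $Z_0$, let $\pi_N$ be the empirical distribution of $Z_0,\dots,Z_{N-1}$, and let $\lambda_{k,z}$ be the law of $X_1^k$ given $Z_0=z$. Then $\mu_k=\sum_z\pi(z)\lambda_{k,z}$, and the Markov property gives $q_{k,N}=\sum_z\pi_N(z)\lambda_{k,z}$. Thus, for all $k$,

$$|q_{k,N}-\mu_k|\le|\pi_N-\pi|=2\sum_z\big(\pi(z)-\pi_N(z)\big)^+.$$

Each summand is at most $\pi(z)$ and tends to 0 almost surely, by the ergodic theorem. The sum therefore tends to 0 almost surely, and Lemma 2 gives the result. □

REMARK. Marton and Shields also show that block lengths $k(n)\ge(\log n)/(H-\varepsilon)$, with $0<\varepsilon<H$, are not admissible, and they give a rate of convergence in the Markov case (their Theorem 1 and Corollary 2). Those separate results are not reproved here.

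## 4. The splitting-set argument.

The earlier proof of Theorem 1 has four stages. The numbering below is that of Marton and Shields (1994).

1. The method of types and Pinsker's inequality give an exponential bound for i.i.d. samples. It is then extended to alphabets in which a small subset carries most of the mass (their Lemmas 1 and 2).
2. Overlapping blocks are reduced to shifted families of nonoverlapping blocks separated by gaps (their Lemmas 3–5).
3. Eventually almost surely, most shifts are shown to have a large splitting set, on which the law of the blocks is bounded by a product measure times a small exponential factor (their Lemma 6, as modified in the 1996 correction).
4. A union bound is taken over shifts and possible splitting sets, with parameters chosen so that the exponential gain from stage 1 exceeds the exponential losses.

The exponential bound is required there because the comparison with a product measure has an exponential cost. The averaged prediction involves no such comparison, so the variance bound of Lemma 1 is enough. That bound applies directly to overlapping blocks, and so takes the place of stages 1 and 2. Of stage 3, only the ergodic average in (7) remains. Stage 4 is not needed: almost sure convergence comes from the subsequence and inequality (6), which also accounts for end effects and for all shorter block lengths.
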